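# Last exit times over Donsker classes: a single function is extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the last time at which the Glivenko-Cantelli statistics indexed by a class of functions exceeds $\varepsilon$ with the number of times it does so. For a nondegenerate, suitably measurable Donsker class with square integrable envelope, the ratio of their expectations converges as $\varepsilon\to0$. The limit is at most twice Catalan's constant, with equality only for classes of dimension one. The result rests on an inequality in distribution for Brownian motion in any separable Banach space, which also gives the best constant for every positive moment of the limit law. In the far tail, the limit law always has twice the mass of its fixed sample counterpart. For asymptotically linear estimators whose remainder is negligible uniformly in time, we find the exact range, over all norms, of the mean of the limiting last exit time divided by the asymptotic risk.

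**AMS 2020 Classification:** Primary 60E15; Secondary 60G15, 62G20

**Keywords:** Last exit time, Donsker class, Kiefer-Müller process, Littlewood-Offord problem, S-inequality.

## 1 Introduction

A strongly consistent estimator misses its target by $\varepsilon$ or more only finitely often. Its speed can be measured by the number $Q_\varepsilon$ of these misses, or by the time $N_\varepsilon$ of the last one. The mean of $Q_\varepsilon$ is a sum of fixed sample error probabilities, whereas $N_\varepsilon$ depends on the whole trajectory. Limit laws for $\varepsilon^2N_\varepsilon$ were obtained by [Kao, 1978] and [Stute, 1983], and both variables were studied by [Hjort and Fenstad, 1992]. [Atlagh *et al.*, 2005] treat first the empirical mean of one function, and then the supremum over a Donsker class. [Grønneberg and Hjort, 2011] cover Hadamard differentiable functionals.

For one function the limit law is explicit, and $EN_\varepsilon/EQ_\varepsilon$ tends to $1.8319\ldots$, which is twice Catalan's constant. For a class, the limit is the squared supremum of a Kiefer-Müller process, whose law is rarely known. This suggests an extremal question: *among classes with the same expected number of misses, which one makes its last miss latest?* A rich class has many ways of producing an isolated late miss. We prove that the answer is nevertheless a single function.

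To our knowledge, the best bound on this ratio available for a general class is $2$, from Lévy's inequality. For one function the exact value comes from repeated reflection; see [Peskir, n.d.], and [Graversen and Peskir, 1998] for related extremal problems on real sums. For Hilbert norms the bound on the mean follows from the scalar case by summing over coordinates. Neither argument applies to a general supremum norm.

Our proof cuts the limiting process into pieces of unit norm and applies the Littlewood-Offord theorem of [Kleitman, 1970] to their signs. Bounds of this kind were used for symmetric vector sums by [Kanter, 1976]. Here they give an inequality in distribution which is an identity for one function. The S-inequality of [Latała and Oleszkiewicz, 1999] then turns it into sharp bounds for moments.

Section 2 contains the results for classes of functions. Section 3 applies them to finite dimensional estimates in the presence of a nuisance parameter, and identifies the opposite extreme.

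## 2 Last exit time and number of misses for the functional Glivenko-Cantelli statistics

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and empirical measures $P_n$. Let $\mathcal F\subset\mathcal L^2(P)$, and write $\|z\|:=\sup_{f\in\mathcal F}|z(f)|$. Throughout this section we assume

**H1:** $\mathcal F$ is a Donsker class, and $\sigma^2:=\sup_{f\in\mathcal F}\operatorname{Var}f(X_1)>0$.

**H2:** The envelope $F(x):=\sup_{f\in\mathcal F}|f(x)-Pf|$ is finite.

**H3:** The suprema over $\mathcal F$ are measurable, as they are when $\mathcal F$ is countable.

With $\sup\emptyset=0$, define
$$N_\varepsilon:=\sup\{n\ge1:\|P_n-P\|\ge\varepsilon\},\qquad Q_\varepsilon^{(r)}:=\sum_{n\ge1}\bigl(n^r-(n-1)^r\bigr)\mathbf 1\{\|P_n-P\|\ge\varepsilon\}.$$
Thus $Q_\varepsilon=Q^{(1)}_\varepsilon$ is the number of misses, and $Q^{(r)}_\varepsilon\le N_\varepsilon^r$ for all $r>0$.

Let $K$ be the closure in $L^2(P)$ of $\{\pm(f-Pf):f\in\mathcal F\}$. The *dimension* of $\mathcal F$ is that of the linear span of $K$. By (H1), $K$ is compact. The Kiefer-Müller process $Z_s(f)$, with covariance $(s\wedge t)P(ff')$ for $f,f'\in K$, is a Brownian motion in $C(K)$, and $\|Z_s\|=\max_{f\in K}Z_s(f)$. Put
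$$V:=\|Z_1\|,\qquad M:=\sup_{0\le s\le1}\|Z_s\|.$$
As norms of nonzero centered Gaussian vectors in separable spaces, both have continuous laws and moments of all orders. It is known that
$$n\|P_n-P\|^2\xrightarrow{d}V^2,\qquad \varepsilon^2N_\varepsilon\xrightarrow{d}M^2;\tag{1}$$
see [Atlagh *et al.*, 2005], Proposition 2, and [Grønneberg and Hjort, 2011], Section 1.

The three propositions below concern $Z$ alone. They hold, with the same proofs, for any nonzero centered Brownian motion in a separable Banach space, where $K$ is the image in $L^2$ of the dual unit ball.

Let $\tau$ be the first time at which a simple symmetric random walk started at $1$ reaches $0$. Set
$$\Lambda(z):=-\log E\exp\Bigl(-\frac{z^2}{2V^2}\Bigr),\qquad z\ge0 .$$

**Proposition 1** *Let $M_1,M_2,\dots$ be independent copies of $M$, independent of $\tau$.*

(i) *For all $t>0$,*
$$\mathbb P\Bigl(\sum_{i=1}^{\tau}M_i^{-2}\le t\Bigr)\le \mathbb P\bigl(V^{-2}\le t\bigr).$$

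(ii) *For all $z>0$,*
$$E\exp\Bigl(-\frac{z^2}{2M^2}\Bigr)\le\frac1{\cosh\Lambda(z)} .$$

*Both are equalities when $\mathcal F$ has dimension one.*

Let $\beta(p):=\sum_{j\ge0}(-1)^j(2j+1)^{-p}$, so that $\beta(1)=\pi/4$ and $\beta(2)$ is Catalan's constant. Let $M_0$ denote the variable $M$ associated with a single function of variance $EV^2$.

**Proposition 2**

(i) *For every $p>0$,*
$$EM^p\le2\beta(p)\,EV^p,$$
*with equality if and only if $\mathcal F$ has dimension one.*

(ii) *Let $\mathcal E$ be an independent standard exponential variable. For every nondecreasing convex $\Phi:[0,\infty)\to[0,\infty)$,*
$$E\Phi(\mathcal EM^2)\le E\Phi(\mathcal EM_0^2).$$
*In particular $EM^p\le EM_0^p$ for all $p\ge2$, and $Ee^{tM^2}\le Ee^{tM_0^2}$ for all $t>0$.*

In terms of the sample, this answers the question of the Introduction.

**Corollary 1** *Let $r>0$ and assume $PF^{2\vee(r+1)}<\infty$. Then $\varepsilon^{2r}EN_\varepsilon^r\to EM^{2r}$ and $\varepsilon^{2r}EQ^{(r)}_\varepsilon\to EV^{2r}$. Consequently*
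$$\lim_{\varepsilon\to0}\frac{EN_\varepsilon^r}{EQ_\varepsilon^{(r)}}\le2\beta(2r),$$
*with equality if and only if $\mathcal F$ has dimension one. In particular, if $PF^2<\infty$,*
$$\lim_{\varepsilon\to0}\frac{EN_\varepsilon}{EQ_\varepsilon}\le2\beta(2)=1.8319\ldots$$

For the Kolmogorov-Smirnov distance to a continuous law, $EV^2=\pi^2/12$. We obtain $\lim\varepsilon^2EN_\varepsilon<1.507$, where Lévy's inequality gives $\pi^2/6=1.644\ldots$

In dimension one, reflection gives
$$\mathbb P(M\ge u)=2\sum_{j\ge0}(-1)^j\,\mathbb P\bigl(V\ge(2j+1)u\bigr),$$
which explains the constant. This formula does not survive as an upper bound. For a Euclidean norm in high dimension, scaled so that $V$ concentrates at $4u$, its left side is close to $1$ and its right side is close to $0$.

We use instead the following theorem of [Kleitman, 1970]. We recall his argument, since it shows where $\tau$ comes from.

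**Lemma 1** *Let $x_1,\dots,x_n$ be unit vectors of a normed space, let $y$ be any vector, and let $e_1,\dots,e_n$ be independent uniform signs. Then*
$$\mathbb P\Bigl(\Bigl\|y+\sum_{i=1}^ne_ix_i\Bigr\|<1\Bigr)\le\mathbb P(\tau>n).$$

**Proof**

Call a family of vectors a *block* if its members are at mutual distance at least $2$. An open unit ball contains at most one member of a block. We partition the signed sums, indexed by their sign patterns, into blocks, starting from the single block $\{0\}$.

Let $A$ be a block of size $j\ge1$ at stage $i-1$. Choose a linear functional $\ell$ of norm one with $\ell(x_i)=1$, and choose $a\in A$ maximizing $\ell$. The signed sums arising from $A$ at stage $i$ split into
$$(A-x_i)\cup\{a+x_i\}\qquad\text{and}\qquad(A\setminus\{a\})+x_i .$$
Both are blocks, because $\ell\bigl((a+x_i)-(b-x_i)\bigr)\ge2$ for $b\in A$. Their sizes are $j+1$ and $j-1$, and empty blocks are discarded.

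The blocks at stage $n$ therefore correspond to the $\pm1$ paths of length $n$ which start at $1$ and avoid $0$. There are $2^n\mathbb P(\tau>n)$ such paths. ■

**Proof of Proposition 1**

(i) Put $t_0:=0$ and
$$t_i:=\inf\{t>t_{i-1}:\|Z_t-Z_{t_{i-1}}\|\ge1\},\qquad x_i:=Z_{t_i}-Z_{t_{i-1}}.$$
These times are finite since $\sigma>0$, and $\|x_i\|=1$ by continuity. By the strong Markov property, the pieces
$$\omega_i:=\bigl(Z_{(t_{i-1}+s)\wedge t_i}-Z_{t_{i-1}}\bigr)_{s\ge0}$$
are i.i.d. Scaling gives $\mathbb P(t_1\le t)=\mathbb P(\sqrt t\,M\ge1)$, so their durations are distributed as $M^{-2}$. In particular $t_i\to\infty$.

Since the norm is even, $-\omega_i$ has the law of $\omega_i$. Let $(e_i)$ be independent uniform signs, independent of $Z$. The concatenation $\tilde Z$ of the pieces $e_i\omega_i$ then has the law of $Z$. Fix $t$ and let $\nu:=\max\{i:t_i\le t\}$. We have
$$\tilde Z_t=\sum_{i=1}^{\nu}e_ix_i+e_{\nu+1}(Z_t-Z_{t_\nu}).$$
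Apply Lemma 1 conditionally on $Z$ and $e_{\nu+1}$. With $\tau$ independent of $Z$, this gives
$$\mathbb P(V^{-2}>t)=\mathbb P(\|\tilde Z_t\|<1)\le\mathbb P(\tau>\nu)=\mathbb P(t_\tau>t),$$
which is (i).

(ii) Put $\phi:=E\exp(-z^2/(2M^2))$. By (i) and the classical generating function of $\tau$,
$$e^{-\Lambda(z)}\ge E\phi^\tau=\frac{1-\sqrt{1-\phi^2}}{\phi}.\tag{2}$$
As a function of $\phi\in(0,1]$, the right side is increasing, with inverse $q\mapsto2q/(1+q^2)$. This proves (ii).

In dimension one, $\|Z_s\|=\sigma|w(s)|$ for a standard real Brownian motion $w$. The Laplace transforms of its one-sided and two-sided passage times give $\Lambda(z)=z/\sigma$ and $\phi=1/\cosh(z/\sigma)$. Hence (ii) and (2) are equalities for all $z$. So is (i), by uniqueness of Laplace transforms. ■

To pass to moments we need information on the shape of $\Lambda$. Let $\xi$ be standard normal. We use the S-inequality of [Latała and Oleszkiewicz, 1999], Theorem 1, in the following form. If $V$ is the norm of a centered Gaussian vector in a separable Banach space and $x>0$, then
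$$\mathbb P(V\le x)=\mathbb P(|\xi|\le a)\quad\Longrightarrow\quad\mathbb P(V\le tx)\ge\mathbb P(|\xi|\le ta)\ \text{ for all }t\ge1.\tag{3}$$
The next lemma transfers this property to $\Lambda$ by the sign change argument of total positivity; see [Karlin, 1968].

**Lemma 2** *$\Lambda$ is an increasing homeomorphism of $[0,\infty)$, and $\Lambda(z)/z$ is nondecreasing.*

**Proof**

The first claim holds because $0<V<\infty$ a.s. Define $a(x)$ by $\mathbb P(V\le x)=\mathbb P(|\xi|\le a(x))$. By (3), $a(x)/x$ is nondecreasing.

Fix $z_0>0$ and put
$$b:=\Lambda(z_0)/z_0,\qquad d(x):=\mathbb P(V>x)-\mathbb P(|\xi|>bx).$$
The function $d$ has the sign of $b-a(x)/x$. Since $E\exp(-b^2z^2/(2\xi^2))=e^{-bz}$, integration by parts gives
$$e^{-\Lambda(z)}-e^{-bz}=z^2I(z),\qquad I(z):=\int_0^\infty d(x)\,x^{-3}e^{-z^2/(2x^2)}\,dx .$$
The choice of $b$ makes $I(z_0)=0$. If $d$ does not change sign, it therefore vanishes a.e., and $I\equiv0$.

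Otherwise there is $x_0\in(0,\infty)$ with $d\ge0$ on $(0,x_0)$ and $d\le0$ on $(x_0,\infty)$. For $z>z_0$ the function $k(x):=\exp(-(z^2-z_0^2)/(2x^2))$ is increasing. Hence $d(x)k(x)\le d(x)k(x_0)$ for all $x$, and $I(z)\le k(x_0)I(z_0)=0$.

In both cases $\Lambda(z)\ge bz$ for $z>z_0$. ■

**Proof of Proposition 2**

(i) Put $R:=\sqrt{2\mathcal E}$, so that $\mathbb P(R>x)=e^{-x^2/2}$. Let $Y$ be a positive variable with $\mathbb P(Y>y)=1/\cosh y$. The definition of $\Lambda$ and Proposition 1(ii) read
$$\mathbb P(RV>z)=e^{-\Lambda(z)},\qquad\mathbb P(RM>z)\le\mathbb P\bigl(\Lambda^{-1}(Y)>z\bigr).\tag{4}$$
The density of $Y$ is $\rho(y)e^{-y}$, where
$$\rho(y)=\frac{2(1-e^{-2y})}{(1+e^{-2y})^2}$$
is bounded and strictly increasing. By Lemma 2, $h(y):=\Lambda^{-1}(y)/y$ is continuous and nonincreasing.

Let $\pi_p$ be the probability measure $y^pe^{-y}dy/\Gamma(p+1)$ on $(0,\infty)$. Then
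$$E(RV)^p=\Gamma(p+1)\int h^p\,d\pi_p,\qquad\int\rho\,d\pi_p=\frac1{\Gamma(p)}\int_0^\infty\frac{y^{p-1}}{\cosh y}\,dy=2\beta(p).$$
By (4) and Chebyshev's inequality for oppositely monotone functions,
$$E(RM)^p\le E\bigl[\Lambda^{-1}(Y)^p\bigr]=\Gamma(p+1)\int h^p\rho\,d\pi_p\le2\beta(p)\,E(RV)^p.\tag{5}$$
Dividing by $ER^p$ proves the inequality. In dimension one, (4) holds with equality and $h$ is constant, so equality holds throughout (5).

Conversely, equality in (5) forces $h$ to be a constant $c$, because $\rho$ is strictly increasing. Uniqueness of Laplace transforms then gives $V\overset d=c|\xi|$. By Borell's inequality (see [Adler, 1990], Chapter 2), $\log\mathbb P(V>u)\sim-u^2/(2\sigma^2)$, whence $c=\sigma$.

Choose $f_0\in K$ with $Pf_0^2=\sigma^2$. The variables $V\ge|Z_1(f_0)|$ have the same law, so they are a.s. equal. Thus $|Z_1(f)|\le|Z_1(f_0)|$ a.s. for each $f\in K$. A Gaussian pair with this property is degenerate, so $f$ is a multiple of $f_0$.

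(ii) Put $v^2:=EV^2$, $U:=Y^2h(Y)^2$ and $U_0:=v^2Y^2$. By (4), $(RM)^2$ is stochastically smaller than $U$, while $(RM_0)^2$ has the law of $U_0$. Taking $p=2$ in (5) gives $EU\le EU_0$.

Since $\int h^2d\pi_2=v^2$, there is $y_0>0$ with $h(y_0)=v$. Put $u_0:=v^2y_0^2$. Then $U_0\le U\le u_0$ when $Y\le y_0$, and $u_0\le U\le U_0$ when $Y\ge y_0$. In both cases convexity gives
$$\Phi(U)\le\Phi(U_0)+\Phi'_+(u_0)(U-U_0).$$
Taking expectations yields $E\Phi(2\mathcal EM^2)\le E\Phi(2\mathcal EM_0^2)$, which is the claim after rescaling $\Phi$. The last assertions follow by taking $\Phi(x)=x^{p/2}$ and expanding the exponential. ■

**Proof of Corollary 1**

We first show, by a standard argument, that the family $(\varepsilon^2N_\varepsilon)^r$, $\varepsilon\le1$, is uniformly integrable. It suffices to treat $r\ge1$, since the case $r=1$ implies the others.

Put $S_n:=n(P_n-P)$ and $S_n^*:=\max_{j\le n}\|S_j\|$. For a Donsker class, $E\|S_n\|\le C\sqrt n$ ([van der Vaart and Wellner, 1996], Lemma 2.3.11). Doob's inequality gives $\mathbb P(S_n^*>t)\le C\sqrt n/t$. The Hoffmann-Jørgensen inequality (same book, Appendix A.1) gives
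$$\mathbb P(S_n^*>4t)\le\mathbb P(S_n^*>t)^2+nP(F>t).$$
After finitely many iterations we obtain constants $m>r$ and $c,C>0$ such that
$$\mathbb P(S_n^*\ge n\varepsilon/2)\le C\bigl\{(n\varepsilon^2)^{-m}+nP(F>cn\varepsilon)\bigr\}.$$
The event $\{n/2\le N_\varepsilon<n\}$ is contained in $\{S_n^*\ge n\varepsilon/2\}$, and $N_\varepsilon$ is a.s. finite. Multiply by $(n\varepsilon^2)^r$ and sum over the powers of two $n>\lambda/\varepsilon^2$. We get
$$E\bigl[(\varepsilon^2N_\varepsilon)^r;\ \varepsilon^2N_\varepsilon>\lambda\bigr]\le C'\lambda^{r-m}+C'\varepsilon^{r-1}P\bigl(F^{r+1}\mathbf 1\{F>c\lambda/\varepsilon\}\bigr).$$
This tends to $0$ as $\lambda\to\infty$, uniformly in $\varepsilon\le1$. Together with (1), it proves the first limit.

For any $r>0$,
$$\varepsilon^{2r}EQ_\varepsilon^{(r)}=\int_0^\infty ry^{r-1}\,\mathbb P\bigl(\|P_{\lceil y/\varepsilon^2\rceil}-P\|\ge\varepsilon\bigr)\,dy .$$
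The probability in the integrand tends to $\mathbb P(V^2\ge y)$ by (1), and it is at most $\mathbb P(\varepsilon^2N_\varepsilon\ge y)$. Uniform integrability therefore gives the second limit. Proposition 2(i) with $p=2r$ completes the proof. ■

We turn to the tail. Lévy's factor $2$ is too large for every moment, but it is asymptotically exact in the tail, whatever the class. For the Brownian sheet this phenomenon goes back to [Goodman, 1976]. The proof below needs no assumption on the local structure of the covariance.

**Proposition 3** *Under (H1), (H2) and (H3),*
$$\lim_{\lambda\to\infty}\lim_{\varepsilon\to0}\frac{\mathbb P(\varepsilon^2N_\varepsilon>\lambda)}{\mathbb P(V^2>\lambda)}=\lim_{u\to\infty}\frac{\mathbb P(M\ge u)}{\mathbb P(V\ge u)}=2 .$$

**Proof**

The first equality follows from (1). Normalize so that $\sigma=1$, and write $|\cdot|_2$ for the norm of $L^2(P)$. Let $H:=\inf\{t:\|Z_t\|\ge u\}$ and $A:=\{H<1\}$, so that $\mathbb P(A)=\mathbb P(M\ge u)$.

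Let $Z'$ be a copy of $Z_1$ independent of $Z$. On $A$, at least one of the two vectors $Z_H\pm\sqrt{1-H}\,Z'$ has norm at least $u$. Let $B\subset A$ be the event that both do. The strong Markov property gives
$$2\,\mathbb P(V\ge u)=\mathbb P(A)+\mathbb P(B).$$
It remains to prove that $\mathbb P(B)=o(\mathbb P(A))$.

Fix $L>0$, $\eta>0$ and $0<\delta<1/2$. Let $D$ be the event that
$$\tfrac12\bigl(Z_s(f)+Z_s(f')\bigr)\ge u-L$$
for some $s\le1$ and some $f,f'\in K$ with $|(f+f')/2|_2^2\le1-\delta^2$. For large $u$, Borell's inequality gives
$$\mathbb P(D)\le\exp\Bigl(-\frac{(u-L-EM)^2}{2(1-\delta^2)}\Bigr).$$
This is $o(\mathbb P(A))$, because $\mathbb P(A)\ge\mathbb P(|\xi|\ge u)$.

On $A$, put $K_u:=\{f\in K:Z_H(f)\ge u-L\}$. Let $f_0$ be the first member of $K_u$ in a fixed dense sequence of $K$; it depends only on $Z_H$. On $A\setminus D$, any $f,f'\in K_u$ satisfy $|(f+f')/2|_2^2>1-\delta^2$. Hence $|f_0|_2^2>3/4$, and $K_u$ has diameter at most $2\delta$ by the parallelogram law.

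On $B$, choose $f_\pm\in K$ with
$$Z_H(f_\pm)\pm\sqrt{1-H}\,Z'(f_\pm)\ge u .$$
Since $Z_H(f_\pm)\le u$, we have $Z'(f_+)\ge0\ge Z'(f_-)$. If $\|Z'\|\le L$, both functions belong to $K_u$. If moreover $D$ fails, it follows that $|Z'(f_0)|\le\omega(2\delta)$, where $\omega$ is the modulus of continuity of $Z'$ on $K$.

Given $Z$, on $A\setminus D$, the variable $Z'(f_0)$ is centered normal with variance above $3/4$. It therefore lies in $[-\eta,\eta]$ with probability at most $\eta$. Thus
$$\limsup_{u\to\infty}\frac{\mathbb P(B)}{\mathbb P(A)}\le\mathbb P(V>L)+\mathbb P\bigl(\omega(2\delta)>\eta\bigr)+\eta .$$
Let $\delta\to0$, and then $\eta\to0$ and $L\to\infty$. ■

For one function this recovers the classical equivalent $4\psi(\sqrt\lambda/\sigma)$, where $\psi(x):=\mathbb P(\xi>x)$. The limit in [Atlagh *et al.*, 2005], Proposition 1(ii), should accordingly read $4$.

Proposition 1(ii) compares the tails of $M$ and $V$ after multiplication by $R$. We have not proved the version without this smoothing. It would state that $\mathbb P(V\le x)=\mathbb P(|\xi|\le a)$ implies $\mathbb P(M\le x)\ge\mathbb P(\sup_{s\le1}|w(s)|\le a)$, and we leave it as a question.

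## 3 Last exit times and risk for adaptive estimates

Let the observations have law $P_{\theta,g}$, where $\theta\in\mathbb R^k$ and $g$ is a nuisance parameter. Now $\|\cdot\|$ denotes any norm on $\mathbb R^k$, and $|\cdot|$ the Euclidean one. Consider an estimate of the form
$$T_n=\theta+\frac1n\sum_{i=1}^nJ(X_i,\theta,g)+\Delta_n .$$
We assume that, under $P_{\theta,g}$,

**A1:** $J(X_1,\theta,g)$ is centered, with a finite nonsingular covariance matrix $\Sigma=\Sigma_{\theta,g}$.

**A2:** $\sqrt m\,\sup_{n\ge m}|\Delta_n|\to0$ in probability.

Condition (A2) is stronger than asymptotic linearity at each sample size, and it has to be checked for any given adaptive construction.

Let $N_\varepsilon:=\sup\{n:\|T_n-\theta\|\ge\varepsilon\}$, and let $W$ be a standard Brownian motion in $\mathbb R^k$. By [Hjort and Fenstad, 1992], Section 2,
$$\varepsilon^2N_\varepsilon\xrightarrow{d}L_{\theta,g}:=\sup_{s\le1}\|\Sigma^{1/2}W(s)\|^2 .$$
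Denote the asymptotic risk by $\mathcal R(\theta,g):=E\|\Sigma^{1/2}W(1)\|^2$, and put $\kappa_k:=k^{-1}E\sup_{s\le1}|W(s)|^2$.

**Corollary 2** *Let (A1) and (A2) hold at $(\theta,g)$.*

(i) *For every norm,*
$$\kappa_k\,\mathcal R(\theta,g)\le EL_{\theta,g}\le2\beta(2)\,\mathcal R(\theta,g).$$

(ii) *Equality holds on the left if and only if $\|x\|$ is proportional to the Mahalanobis norm $|\Sigma^{-1/2}x|$. It holds on the right if and only if $k=1$.*

(iii) *For $k\ge2$, the ratio $EL_{\theta,g}/\mathcal R(\theta,g)$ takes every value in $[\kappa_k,2\beta(2))$ as the norm varies.*

**Proof**

The functions $\ell\circ J$, with $\ell$ in the dual unit ball, form a Donsker class of dimension $k$. Proposition 2(i) gives the upper bound and its equality case.

Put $\|x\|_0:=\|\Sigma^{1/2}x\|$. Averaging over the orthogonal group with its Haar probability gives $\int\|Ox\|_0^2\,dO=c|x|^2$ for some constant $c$. Substituting $x=W(1)$ and taking expectations shows that $ck=\mathcal R(\theta,g)$. For every continuous path $\gamma$,
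$$\int\sup_{s\le1}\|O\gamma(s)\|_0^2\,dO\ \ge\ \sup_{s\le1}\int\|O\gamma(s)\|_0^2\,dO=c\sup_{s\le1}|\gamma(s)|^2.\tag{6}$$
Take $\gamma=W$. Since $OW$ has the law of $W$, the lower bound follows. It is an equality when $\|\cdot\|_0$ is proportional to $|\cdot|$.

Otherwise there are Euclidean unit vectors $x,y$ with $\|x\|_0>\|y\|_0$. Let $\gamma$ visit $0,x,0,y$ in this order along segments. Equality in (6) would require one time $s$ to maximize $\|O\gamma(s)\|_0$ for almost all $O$, hence for all $O$ by continuity. But the identity and the reflection exchanging $x$ and $y$ have different, unique, maximizing times. So (6) is strict at $\gamma$, and hence in a uniform neighborhood of $\gamma$. This neighborhood has positive Wiener measure, which proves (ii).

For (iii), take $\|x\|_0^2=x_1^2+t(x_2^2+\dots+x_k^2)$ with $0<t\le1$. By dominated convergence the ratio is continuous in $t$ and tends to $2\beta(2)$ as $t\to0$. At $t=1$ it equals $\kappa_k$. ■

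The constants in (i) do not depend on $(\theta,g)$. When (A1) and (A2) hold for all $g$, the same bounds therefore relate $\sup_gEL_{\theta,g}$ to $\sup_g\mathcal R(\theta,g)$.

For $k=3$, the exit time $H$ of $W$ from the unit ball satisfies $Ee^{-z^2H/2}=z/\sinh z$. Hence
$$\kappa_3=\frac13E\frac1H=\frac13\int_0^\infty\frac{z^2}{\sinh z}\,dz=\frac{7\zeta(3)}6=1.402\ldots$$
So for three parameters, under any norm, $EL_{\theta,g}$ lies between $1.402$ and $1.832$ times the asymptotic risk.

Finally, Doob's inequality for the martingale $|W(s)|^2-ks$ gives $\kappa_k\le1+\sqrt{8/k}$, while Proposition 3 shows that $EM^2>EV^2$ for every class. The values of $\lim EN_\varepsilon/EQ_\varepsilon$, over all laws and classes satisfying (H1), (H2), (H3) and $PF^2<\infty$, therefore fill exactly the interval $(1,2\beta(2)]$.

## References

[Adler, 1990] R.J. Adler. *An Introduction to Continuity, Extrema, and Related Topics for General Gaussian Processes*. IMS Lecture Notes, 1990.

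[Atlagh *et al.*, 2005] M. Atlagh, M. Broniatowski, and G. Celant. Last exit times for a class of asymptotically linear estimators. In *Applied Stochastic Models and Data Analysis*, 2005.

[Goodman, 1976] V. Goodman. Distribution estimates for functionals of the two-parameter Wiener process. *Annals of Probability*, 4:977–982, 1976.

[Graversen and Peskir, 1998] S.E. Graversen and G. Peskir. Extremal problems in the maximal inequalities of Khintchine. *Math. Proc. Cambridge Philos. Soc.*, 123:169–177, 1998.

[Grønneberg and Hjort, 2011] S. Grønneberg and N.L. Hjort. On the errors committed by sequences of estimator functionals. *Math. Methods of Statistics*, 20:327–346, 2011. arXiv:2602.23021.

[Hjort and Fenstad, 1992] N.L. Hjort and G. Fenstad. On the last time and the number of times an estimator is more than ε from its target value. *Annals of Statistics*, 20:469–489, 1992. arXiv:2603.09629.

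[Kanter, 1976] M. Kanter. Probability inequalities for convex sets and multidimensional concentration functions. *Jour. Multivariate Analysis*, 6:222–236, 1976.

[Kao, 1978] C.-S. Kao. On the time and the excess of linear boundary crossings of sample sums. *Annals of Statistics*, 6:191–199, 1978.

[Karlin, 1968] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[Kleitman, 1970] D.J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Mathematics*, 5:155–157, 1970.

[Latała and Oleszkiewicz, 1999] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability*, 27:1922–1938, 1999.

[Peskir, n.d.] G. Peskir. Lévy-Khintchine inequalities, multiple reflection, and Brownian motion. Manuscript, available from the author's web page.

[Stute, 1983] W. Stute. Last passage times of M-estimators. *Scand. Jour. Statistics*, 10:301–305, 1983.

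[van der Vaart and Wellner, 1996] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
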